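# Noise-Assisted Boundary Detection from Unlabeled Blurred Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Ohn (2026) observed that their self-calibrating boundary detector improves on microscopy images when noise is added. We show that noise is necessary for locating a blurred edge from the ranks of the intensities, and we determine how much is needed. Consider $n$ pixels, an edge of width $w$, unit contrast and noise level $\sigma$. We first prove that their calibration scheme has a phase transition at $\sigma=(8\log(1/w))^{-1/2}$. Below this level it drifts away from the true boundary, even when started at the correct threshold. We then find the minimax risk under an unknown increasing sensor response, up to constants and jointly in $n$, $w$ and $\sigma$. For $w\gg n^{-\beta/(\beta+1)}$, where $\beta$ is the boundary smoothness, the risk is of order $w$ below $\sigma=(8\log n)^{-1/2}$ and can be polynomially smaller above it. A one-step calibration followed by hinge loss minimization attains the minimax rate.

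## 1 Introduction

In statistical boundary detection, the intensity $Y$ of a pixel at location $X\in[0,1]^2$ has one unknown distribution $F_{\rm in}$ inside an object $\Gamma_\star$ and another, $F_{\rm out}$, outside it. Kim and Ohn (2026) threshold the intensities and fit a neural network to the resulting pseudo-labels with a weighted hinge loss. For suitable fixed loss parameters and piecewise $\beta$-smooth boundaries, they obtain the minimax rate $n^{-\beta/(\beta+1)}$ up to a logarithm. In practice they alternate between fitting the network and recalibrating the loss, and they leave the analysis of this scheme open.

Their microscopy experiment contains a surprise. On the original images the scheme overestimates the nuclei, and its error falls when Gaussian noise is added. They attribute this to gradual intensity transitions and caution against reading it as a general benefit of noise. We ask:

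> *Does a distribution-free boundary detector need noise in order to locate a blurred edge, and if so, how much?*

We study the model
$$Y=\psi\big(f(X)+\sigma\varepsilon\big).\tag{1.1}$$
The image $f$ rises from $0$ to $1$ across a halo of width of order $w$, and the object is the half-maximum region $\Gamma_\star=\{f\ge1/2\}$. The sensor response $\psi$ is an unknown increasing function. The Kim–Ohn scheme uses only ranks, so it behaves as if $\psi$ were unknown even when $\psi$ is the identity.

Ranks in a noiseless image do not reveal which gray level is halfway between background and object. Noise marks that level: it is where the upper tail of the background balances the lower tail of the object. Each tail has mass about $e^{-1/(8\sigma^2)}$ there. Our two theorems say how large this mass must be.

For the Kim–Ohn scheme it must exceed the area of the halo. Theorem 1 finds the limit of the scheme as run on the sample. For a linear ramp, its error is
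$$\{C(1-\sigma/\sigma_w)_++o_P(1)\}\,w,\qquad \sigma_w:=(8\log(1/w))^{-1/2}.$$
Below $\sigma_w$, objects that fill less than half of the image are overestimated, as in the experiment.

For an arbitrary estimator the mass must exceed $1/n$. Theorem 2 shows that the minimax risk in symmetric difference is of order
$$n^{-\frac{\beta}{\beta+1}}+\Big(\frac{w^2\sigma^2}{n}\Big)^{\frac{\beta}{3\beta+1}}+w\,\Delta_n(\sigma).\tag{1.2}$$
The explicit factor $\Delta_n(\sigma)$ is of order one below $\sigma_n:=(8\log n)^{-1/2}$ and polynomially small above it. For example, take $\beta=2$ and $w=n^{-1/5}$. The minimax risk is of order $n^{-1/5}$ for an almost noiseless image, and $n^{-2/5}$ when the noise is as large as the contrast.

Section 2 describes the model and the procedures. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

### 1.1 Related work

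**Boundary estimation.** The first term of (1.2) is the rate for sharp edges (Mammen and Tsybakov, 1995). It is attained up to logarithms by Li and Ghosal (2017), Syring and Martin (2020), and Kim and Ohn (2026). The second term is a rescaled form of the margin rate of Mammen and Tsybakov (1999), where the level defining the set is known; see Kim, Ohn and Kim (2021) for neural networks. We treat these two terms by standard arguments. The third term is new. Goldenshluger and Zeevi (2006) recover convex boundaries under a known blur, and Sarkar and Baichoo (2026) recover junctions under an unknown one. We know of no earlier minimax analysis of blurred boundaries under an unknown response.

**Iterative thresholding.** Alternating between a threshold and a segmentation goes back to Ridler and Calvard (1978). Related criteria are known to be biased for unequal classes (Kittler and Illingworth, 1985). Kim and Ohn adapt their threshold rule from Syring and Martin (2020). We are not aware of a previous convergence theorem for their iteration.

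**Noise as a source of information.** That noise can help a thresholded measurement is known as stochastic resonance or dithering (Greenwood et al., 1999; Davenport et al., 2014). The idea that noise identifies an unknown monotone scale appears in Thurstone (1927), in transformation models (Horowitz, 1996), and in camera calibration (Matsushita and Lin, 2007). Our contribution is to find the critical noise levels and the resulting risk for boundary detection.

### 1.2 Notation

We write $\lambda$ for Lebesgue measure, $\|\cdot\|_1$ for the $L_1([0,1]^2)$ norm, and $P_n$ for the empirical measure. The variable $Z$ is standard normal with distribution function $\Phi$, and $\eta(y):=P(\sigma Z>y)$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may change between lines. They never depend on $n$, $w$ or $\sigma$.

## 2 Methodology

### 2.1 A model for blurred edges

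We observe $n$ independent copies of $(X,Y)$ from (1.1), with $X$ uniform on $[0,1]^2$. Fix $\beta>0$, $r\ge1$, $J\in\mathbb N$, $L\ge4$ and $p_0\in(0,1/4]$.

**Assumption 1 (Object region).** We have $\Gamma_\star=\{\phi\ge0\}$ and $p_0\le\lambda(\Gamma_\star)\le1-p_0$, where $\phi=\min_{j\le J}\phi_j$. Each $\phi_j(x)$ is $\pm(x_2-h_j(x_1))$ or $\pm(x_1-h_j(x_2))$, with $h_j$ in the $\beta$-Hölder ball of radius $r$ on $[0,1]$.

This is the class of Kim and Ohn, with the area kept away from $0$ and $1$. By Fubini's theorem,
$$\lambda(|\phi-z|\le v)\le2Jv\qquad(z\in\mathbb R,\ v>0).\tag{2.1}$$

**Assumption 2 (Halo).** The image $f$ takes values in $[0,1]$. It equals $1$ on $\{\phi\ge w\}$ and $0$ on $\{\phi\le-w\}$. On the halo $\{|\phi|<w\}$, the value $f-1/2$ lies between $\phi/(Lw)$ and $L\phi/w$.

Let $F_x$ be the distribution function of $Y$ given $X=x$. Let $F_{\rm in}$ and $F_{\rm out}$ be those of $\psi(1+\sigma Z)$ and $\psi(\sigma Z)$.

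**Assumption 3 (Noise and response).** The function $\psi$ is strictly increasing. Outside the halo, $\varepsilon$ is standard normal given $X=x$. Inside it, $P(\varepsilon\le z\mid X=x)$ lies between $\Phi(z/L)$ and $\Phi(Lz)$ for all $z$. Finally, $F_{\rm in}\le F_x\le F_{\rm out}$ for all $x$.

Assumption 3 holds for standard normal noise independent of $X$. It also allows texture or signal-dependent noise in the halo. We write $\mathcal M(w,\sigma)$ for the class of models satisfying Assumptions 1–3.

### 2.2 Adaptive loss calibration

For a threshold $\xi$, a weight $\theta\in[0,1]$ and a function $g:[0,1]^2\to[-1,1]$, the Kim–Ohn loss is
$$\ell_g(y,x)=\theta\,(1-g(x))\,\mathbb 1(y>\xi)+(1-\theta)(1+g(x))\,\mathbb 1(y\le\xi).$$
In their notation, $\theta=\kappa/(\kappa+\tau)$. Let $\hat g$ minimize $P_n\ell_g$ over a class $\mathcal G$, and put $\widehat\Gamma(\xi,\theta):=\{\hat g\ge0\}$.

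Their scheme sets $\widehat\Gamma_k=\widehat\Gamma(\xi_k,\theta_k)$. It forms the empirical distribution functions $\widehat F_{\rm in},\widehat F_{\rm out}$ of the intensities inside and outside $\widehat\Gamma_k$, and updates
$$\xi_{k+1}\in\operatorname*{arg\,max}_{\xi\in\{Y_1,\dots,Y_n\}}\{\widehat F_{\rm out}(\xi)-\widehat F_{\rm in}(\xi)\},\qquad \theta_{k+1}=\tfrac12\{\widehat F_{\rm in}(\xi_{k+1})+\widehat F_{\rm out}(\xi_{k+1})\}.\tag{2.2}$$
As in their convergence theorem, we assume exact minimization of the empirical risk. The same sample is used at every step.

### 2.3 Tile calibration

In (2.2), halo pixels contaminate the two tails that locate the correct threshold. To avoid this, divide the image into $m_0^2$ equal square tiles. Choose the constant $m_0=m_0(\beta,r,J,p_0)$ so that every $\phi$ in Assumption 1 varies by at most $w_0:=p_0/(8J)$ on each tile.

**Algorithm 1.**

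1. Compute the empirical distribution function $\widehat F_S$ of the intensities in each nonempty tile $S$.
2. Set $\hat\xi=\min\{y:\ \min_S\widehat F_S(y)+\max_S\widehat F_S(y)\ge1\}$.
3. Return $\widehat\Gamma(\hat\xi,1/2)$.

This procedure also uses only ranks. Its threshold requires no knowledge of $w$, $\sigma$ or $\psi$.

## 3 Theory

### 3.1 Neural networks

Call a class $\mathcal G$ of $[-1,1]$-valued functions a *$(\rho,N)$-sieve* if it has two properties.

- It has an $n^{-1}$-net of size at most $N$ in the supremum norm.
- For each $\phi$ in Assumption 1 and each $|z|\le1$, some $g^\dagger\in\mathcal G$ equals $\operatorname{sign}(\phi-z)$ on $\{|\phi-z|>\rho\}$.

ReLU networks of a suitable fixed depth, width $O(M)$ and polynomially bounded weights approximate each $h_j$ uniformly within $O(M^{-2\beta})$. For $M\le n$ they satisfy $\log N\lesssim M^2\log n$. See Fang et al. (2024) and Kim and Ohn (2026, Appendix A).

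A minimum of $J$ numbers is computed by a network of constant size. If a network $\phi^\dagger$ is within $\rho/2$ of $\phi$, then truncating $2(\phi^\dagger-z)/\rho$ to $[-1,1]$ gives $g^\dagger$. Hence these networks form a sieve with $\rho\asymp M^{-2\beta}$. The width $M\asymp n^{1/(2\beta+2)}$ used by Kim and Ohn gives
$$\rho\lesssim n^{-\beta/(\beta+1)},\qquad \log N\lesssim n^{1/(\beta+1)}\log n.\tag{3.1}$$

The functions $\phi-z$ have a uniform $\rho/4$-net of logarithmic size $O(\rho^{-1/\beta})$ (Kolmogorov and Tikhomirov, 1959). Keeping one network for each element of this net gives a *finite sieve*, with $\log N\lesssim\rho^{-1/\beta}$.

### 3.2 The critical noise level of adaptive calibration

We first give the guarantee for sharp edges that Kim and Ohn left open.

**Proposition 1 (Sharp edges).** Suppose that Assumption 1 and (3.1) hold. Let $F_x=F_{\rm in}$ on $\Gamma_\star$ and $F_x=F_{\rm out}$ elsewhere, for any fixed distributions with $K:=\sup(F_{\rm out}-F_{\rm in})>0$. Start (2.2) from a fixed region $\widehat\Gamma_0$, with area in $(0,1)$, such that
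$$\alpha:=P(X\in\Gamma_\star\mid X\in\widehat\Gamma_0)-P(X\in\Gamma_\star\mid X\notin\widehat\Gamma_0)>0.$$
Then, with probability $1-O(1/n)$,
$$\sup_{k\ge1}\lambda(\widehat\Gamma_k\triangle\Gamma_\star)\lesssim n^{-\beta/(\beta+1)}\log n.$$

Even a vanishing halo changes this behavior. Fix $\phi$ as in Assumption 1 with $p:=\lambda(\Gamma_\star)<1/2$. Suppose that the density $\pi$ of $\phi(X)$ is continuous and positive at $0$. Let $\Psi:[-1,1]\to[0,1]$ be a $C^1$ bijection with $\Psi'>0$ and $\Psi(0)=1/2$, extended by constants.

**Theorem 1 (Phase transition).** Let $f=\Psi(\phi/w)$, let $\varepsilon$ be standard normal and independent of $X$, and let (3.1) hold. Suppose that
$$w=n^{-a},\qquad 0<a<\frac{\beta}{\beta+1},\qquad \frac{\sigma}{\sigma_w}\to s\in(0,\infty).$$
Start the scheme at $\theta_1=1/2$ and $\xi_1=\psi(t_1)$, for any fixed $t_1\in(0,1)$. With $t_*:=\min(s,1)/2$,
$$\sup_{k\ge\log n}\lambda\big(\widehat\Gamma_k\triangle\{f\ge t_*\}\big)=o_P(w).$$
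Consequently, uniformly in $k\ge\log n$,
$$\lambda(\widehat\Gamma_k\triangle\Gamma_\star)/w\ \longrightarrow\ \pi(0)\,|\Psi^{-1}(t_*)|\quad\text{in probability}.$$

The limit decreases strictly with $s$ on $(0,1]$ and vanishes for $s\ge1$. For the linear ramp $\Psi(z)=(1+z)/2$, it equals $\pi(0)(1-s)_+$.

**Remark 1.** The proof identifies the cause of the drift. In (2.2), an error inside the current region has weight about $1/p$, and an error outside has the smaller weight $1/(1-p)$. Each round therefore lowers the threshold by at least a constant multiple of $\sigma$. The descent ends when the tail of the background becomes as heavy as the halo.

### 3.3 Convergence rate

For $0\le u\le1/2$, put
$$D(u):=\sqrt{\eta(1/2-u)}-\sqrt{\eta(1/2+u)}.$$
This function increases from $0$, and $D(1/2)>0.3$ when $\sigma\le1$. For $n\ge12$, define $\Delta_n(\sigma)$ as the solution of
$$n\,D(\Delta_n(\sigma))^2=1.$$
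Section A.4 shows that
$$\begin{aligned}
\Delta_n(\sigma)&\ge\tfrac12(1-\sigma/\sigma_n)&&\text{if }\sigma\le\sigma_n,\\
\Delta_n(\sigma)&\asymp\sigma^{3/2}e^{1/(16\sigma^2)}n^{-1/2}&&\text{if }n\,\eta(1/2)\ge1.
\end{aligned}\tag{3.2}$$

**Theorem 2 (Minimax rate).** Let $\rho_n:=n^{-\beta/(\beta+1)}+(w^2\sigma^2/n)^{\beta/(3\beta+1)}$. For all $n\ge n_0$, $0<w\le w_0$ and $0<\sigma\le1$,
$$\inf_{\widehat\Gamma}\ \sup_{\mathcal M(w,\sigma)}E\,\lambda(\widehat\Gamma\triangle\Gamma_\star)\ \asymp\ \rho_n+w\,\Delta_n(\sigma).$$
The infimum is over all estimators. The constants and $n_0$ depend only on $(\beta,r,J,L,p_0)$. Algorithm 1 attains this rate with a finite sieve of resolution $\rho_n$.

With a full network class of the appropriate width, the same proof gives the upper bound with $n/\log n$ in place of $n$ in $\rho_n$.

To compare the two theorems, take $w=n^{-a}$ as above and $\sigma^2=1/(8b\log n)$, so that smaller $b$ means more noise. Put $b_*=(1+2a)(\beta+1)/(3\beta+1)$, which lies in $(a,1)$.

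| Noise regime | Minimax risk, up to logarithms | Error of scheme (2.2) in Theorem 1 |
|---|---|---|
| $b>1$ | $n^{-a}$ | of order $n^{-a}$ |
| $b_*<b<1$ | $n^{-a-(1-b)/2}$ | of order $n^{-a}$ |
| $a<b\le b_*$ | $n^{-(1+2a)\beta/(3\beta+1)}$ | of order $n^{-a}$ |
| $0<b\le a$ | $n^{-(1+2a)\beta/(3\beta+1)}$ | $o_P(n^{-a})$ |

For $a<b<1$, Algorithm 1 thus improves on the original scheme by a power of $n$.

The need for noise persists when the noise law in the halo is known exactly.

**Proposition 2 (Gaussian noise).** Restrict $\mathcal M(w,\sigma)$ to standard normal $\varepsilon$ independent of $X$. If $n\ge2$, $w\le w_0$ and $\sigma\le1/(16\sqrt{\log n})$, then the minimax risk is at least $w/16$.

**Remark 2.** The risk of a rank-based estimator does not depend on $\psi$. Both lower bounds therefore apply to every such estimator even when $\psi$ is the identity. In that case the analyst can raise $\sigma$ by adding noise before ranking, as Kim and Ohn did. When $\psi$ is truly unknown, the useful noise must enter before the sensor response, since randomizing the observations cannot lower a minimax risk.

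## 4 Concluding remarks

For rank-based detection of blurred edges, a benefit from noise is unavoidable. The calibration rule determines how much noise is required: the original scheme needs $\sigma_w$, while tile calibration needs only the information-theoretic level $\sigma_n$.

Our results concern exact empirical risk minimizers, and they do not cover gradient descent. The sieve in Theorem 2 is tuned to $\beta$ and $w\sigma$. The lower bound at $\sigma_n$ uses continuous images with an unknown noise law in the halo, while Proposition 2 uses Gaussian noise and images with jumps. If both Gaussian noise and smoothness of $f$ are assumed, neighboring halo pixels carry further information about $\psi$. We have not determined the critical level in that smaller model.

## Appendix A. Proofs

When analyzing the two procedures under (1.1), we take $\psi$ to be the identity. This loses nothing, because both use only ranks.

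### A.1 Technical lemmas

Let $\mathcal G$ be a $(\rho,N)$-sieve and put $\epsilon:=\log(nN)/n$. In this subsection the conditional law of $Y$ is arbitrary.

**Lemma 1.** There is an event $\Omega_n$ of probability at least $1-1/n$ on which
$$|(P_n-P)[(g-g')(X)\mathbb 1(Y\le\xi)]|\lesssim\sqrt{\epsilon\|g-g'\|_1}+\epsilon,\qquad P_n|g-g'|\lesssim\|g-g'\|_1+\epsilon\tag{A.1}$$
for all $g,g'\in\mathcal G$ and $\xi\in\mathbb R\cup\{\infty\}$, and
$$|P_n(A)-P(A)|\lesssim\sqrt{\epsilon P(A)}+\epsilon\tag{A.2}$$
for all sets $A=\{\phi(X)\in I,\ Y\in I'\}$ with $I,I'$ intervals.

*Proof.* Choose $O(n)$ open or closed half-lines such that every $(-\infty,\xi]$ lies between two consecutive ones whose difference has $Y$-probability at most $1/n$. With probability $1-O(n^{-2})$, each such difference contains $O(\log n)$ observations. Replacing $g,g'$ by net elements and $(-\infty,\xi]$ by a chosen half-line then costs $O(\epsilon)$.

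There remain $O(nN^2)$ functions, each bounded by $2$ and with variance at most $2\|g-g'\|_1$. Bernstein's inequality and a union bound give (A.1). Inequality (A.2) is the relative Vapnik–Chervonenkis inequality for rectangles (Boucheron et al., 2005, Section 5). ∎

**Lemma 2.** Let $|z|\le1$, $v\ge\rho$ and $\zeta>0$. Suppose that $m(x):=\theta-F_x(\xi)$ satisfies
$$\begin{aligned}
\operatorname{sign}(\phi-z)\,m&\gtrsim\min\{1,|\phi-z|/\zeta\}&&\text{on }\{|\phi-z|>v\},\\
|m|&\lesssim\min\{1,v/\zeta\}&&\text{on }\{|\phi-z|\le v\}.
\end{aligned}$$
Then, on $\Omega_n$, the set $B=\widehat\Gamma(\xi,\theta)\triangle\{\phi\ge z\}$ satisfies
$$\lambda(B)+P_n(X\in B)\lesssim v+\epsilon+(\zeta^2\epsilon)^{1/3}.$$
The parameters $\xi,\theta,z,v$ may depend on the data.

*Proof.* Up to a term free of $g$, the loss equals $g(x)\{\mathbb 1(y\le\xi)-\theta\}$. Let $g^\dagger$ be the sieve element for $\phi-z$, and put $e=\|\hat g-g^\dagger\|_1$. Minimality of $\hat g$ and (A.1) give
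$$\int(g^\dagger-\hat g)\,m\,d\lambda\lesssim\sqrt{e\epsilon}+\epsilon.$$

On $\{|\phi-z|>v\}$, the integrand equals $|g^\dagger-\hat g|\,|m|$. By (2.1), the set $\{|\phi-z|\le e/(8J)\}$ contributes at most $e/2$ to $e$. If $e\ge Cv$ with $C$ large, the integral is therefore at least
$$c\,e\min\{1,e/\zeta\}-C'v\min\{1,v/\zeta\}\gtrsim e\min\{1,e/\zeta\}.$$
It follows that $e\lesssim v+\epsilon+(\zeta^2\epsilon)^{1/3}$.

Finally, $\mathbb 1_B\le|\hat g-g^\dagger|+\mathbb 1(|\phi-z|\le\rho)$. Apply (2.1), (A.1) and (A.2). ∎

### A.2 Proof of Proposition 1

Let $F_1$ and $F_0$ be the distribution functions of $Y$ given $X\in\widehat\Gamma_0$ and given $X\notin\widehat\Gamma_0$. Both are mixtures of $F_{\rm in}$ and $F_{\rm out}$, and $F_0-F_1=\alpha(F_{\rm out}-F_{\rm in})$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical versions are uniformly accurate to $o(1)$ with probability $1-O(1/n)$.

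Hence $(F_{\rm out}-F_{\rm in})(\xi_1)\ge K-o(1)$, and $F_{\rm in}\le F_1\le F_0\le F_{\rm out}$ at $\xi_1$. The midpoint rule then gives, for $k=1$ and large $n$,
$$F_{\rm in}(\xi_k)+\alpha K/3\le\theta_k\le F_{\rm out}(\xi_k)-\alpha K/3.\tag{A.3}$$

Suppose that (A.3) holds at step $k$. On $\Omega_n$, apply Lemma 2 with $z=0$ and $v=\zeta=\rho$. It bounds both the error of $\widehat\Gamma_k$ and its fraction of misclassified pixels by $C(\rho+\epsilon)$. By (A.2), the next empirical distribution functions are uniformly within $o(1)$ of $F_{\rm in}$ and $F_{\rm out}$. The next margins are thus $K/2-o(1)$, so (A.3) holds at step $k+1$. No constant depends on $k$, and (3.1) finishes the proof. ∎

### A.3 Proof of Theorem 1

Work on $\Omega_n$. We have $\rho+\epsilon\le wn^{-c}$ for large $n$, and $\sigma\asymp(\log n)^{-1/2}$. Define the effective level
$$t_k:=\xi_k-\sigma\Phi^{-1}(\theta_k).$$
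Let $t_0=\min\{t_1,1-t_1,t_*/2\}$. Call step $k$ *regular* if $\theta_k\in[1/4,3/4]$ and $t_k\in[t_0,1-t_0]$. The first step is regular. Consider any regular step and write $t=t_k$. All estimates below are uniform over regular steps.

**Step 1: reduction to a population criterion.** The function $m=\theta_k-\Phi((\xi_k-f)/\sigma)$ has the sign of $f-t$. With $z=w\Psi^{-1}(t)$,
$$|m|\asymp\min\{1,|f-t|/\sigma\}\asymp\min\{1,|\phi-z|/(w\sigma)\}.$$
Lemma 2, with $v=\rho$ and $\zeta=w\sigma$, gives
$$(\lambda+P_n)\big(\widehat\Gamma_k\triangle\{f\ge t\}\big)\le wn^{-c}.\tag{A.4}$$

The next threshold minimizes $\hat e:=\widehat F_{\rm in}+1-\widehat F_{\rm out}$ over $\mathbb R$. Put
$$e_t(\xi):=P(Y\le\xi\mid f(X)\ge t)+P(Y>\xi\mid f(X)<t).$$
Apply (A.2) and (A.4) to the numerators and denominators of $\hat e$. The denominators tend to $p$ and $1-p$, and $\sqrt{\epsilon P(A)}\le n^{-c}(P(A)+w)$. Thus $|\hat e-e_t|\le n^{-c}(e_t+w)$ everywhere, and
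$$e_t(\xi_{k+1})\le\inf e_t+Cn^{-c}(\inf e_t+w).\tag{A.5}$$
Moreover, $|2\theta_{k+1}-1|\le\hat e(\xi_{k+1})\le\hat e(1/2)\lesssim\eta(1/2)+w\to0$. Therefore
$$\theta_{k+1}=1/2+o(1),\qquad t_{k+1}=\xi_{k+1}+o(\sigma).\tag{A.6}$$

**Step 2: the form of the criterion.** On $(0,1)$, the density of $f(X)$ is $(1+o(1))w\mu(y)$ uniformly in $y$. Here $\mu(y)=\pi(0)/\Psi'(\Psi^{-1}(y))$ is positive and continuous on $[0,1]$. Separating the background, the object and the halo gives
$$e_t(\xi)=A_t\,\eta(\xi)+B_t\,\eta(1-\xi)+R_t(\xi).$$
The coefficients $A_t,B_t=1-O(w)$ do not depend on $\xi$, and
$$R_t(\xi)=(1+o(1))\,w\left\{\frac1p\int_t^1\Phi\Big(\frac{\xi-y}\sigma\Big)\mu(y)\,dy+\frac1{1-p}\int_0^t\Phi\Big(\frac{y-\xi}\sigma\Big)\mu(y)\,dy\right\}.\tag{A.7}$$
The Gaussian tail estimate gives
$$\eta(y)=w^{4y^2/s^2+o(1)}\quad\text{uniformly for }y\in[0,1].\tag{A.8}$$

**Step 3: confinement.** Fix $0<\gamma<t_*/4$. Since $4t_*^2/s^2=\min\{1,s^{-2}\}$, we have
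$$e_t(1/2)+w\le w^{4t_*^2/s^2+o(1)}.$$
Outside $[t_*-\gamma,1-t_*+\gamma]$ we have $e_t\ge\eta(t_*-\gamma)/2$, which is larger by a power of $n$. By (A.5),
$$t_*-\gamma\le\xi_{k+1}\le1-t_*+\gamma.\tag{A.9}$$
Together with (A.6), this shows that the next step is regular, and hence that all steps are. If $s\ge1$, it also gives $|t_k-t_*|\le2\gamma$ for all $k\ge2$.

In Steps 4 and 5, let $s<1$ and take $\gamma$ so small that $t_*+3\gamma<1/2$. Then $e_t(1/2)=O(w)$, and (A.5) becomes
$$e_t(\xi_{k+1})\le\inf e_t+o(w\sigma).\tag{A.10}$$

**Step 4: downward drift.** Suppose that $t\ge t_*+2\gamma$. A change of variables in (A.7) gives, uniformly for bounded $q$,
$$R_t(t+\sigma q)=w\sigma\mu(t)\{V(q)+o(1)\},\qquad V(q):=\frac{E(Z+q)_+}{p}+\frac{E(Z-q)_+}{1-p}.$$
Since $V'(q)=(\Phi(q)-p)/(p(1-p))$, the function $V$ increases strictly to the right of $q_p:=\Phi^{-1}(p)<0$.

Put $\xi^\circ=t+\sigma q_p$. We claim that
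$$R_t(t+\sigma q)\ge R_t(\xi^\circ)+cw\sigma\qquad\text{for all }q\ge q_p/2.$$
For $q\le Q:=V(q_p)+1$, this follows from the expansion above. For $q>Q$, keep only the first integral in (A.7). It increases with $q$, and at $q=Q$ it already contributes at least $w\sigma\mu(t)(Q-o(1))$. This proves the claim.

The term $B_t\eta(1-\xi)$ increases with $\xi$, and $\eta(\xi^\circ)=o(w\sigma)$ by (A.8). Thus $e_t(\xi)\ge e_t(\xi^\circ)+cw\sigma$ for all $\xi\ge t+\sigma q_p/2$. By (A.10) and (A.6),
$$t_{k+1}\le t_k-\sigma|q_p|/3.$$

**Step 5: no return.** Suppose that $t<t_*+2\gamma$, and now put $\xi^\circ=t_*+2\gamma$. By (A.7), uniformly for $\xi\in[t,1]$,
$$R_t(\xi)=w\Big\{p^{-1}\int_t^\xi\mu(y)\,dy+o(1)\Big\}.$$
Both $\eta(\xi^\circ)$ and $\eta(1-\xi^\circ)$ are $o(w)$. Hence $e_t(\xi)\ge e_t(\xi^\circ)+c\gamma w$ on $[t_*+3\gamma,1]$. By (A.6), (A.9) and (A.10), we get $t_{k+1}\le t_*+4\gamma$.

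**Conclusion.** In all cases, the levels enter $[t_*-4\gamma,t_*+4\gamma]$ within $O(1/\sigma)=o(\log n)$ steps and stay there. By (A.4),
$$\lambda(\widehat\Gamma_k\triangle\{f\ge t_*\})\le(C\gamma+o(1))w\qquad(k\ge\log n),$$
with $C$ independent of $\gamma$. Letting $\gamma\to0$ proves the first assertion. The second follows from
$$\lambda\big(w\Psi^{-1}(t_*)\le\phi<0\big)=\{\pi(0)|\Psi^{-1}(t_*)|+o(1)\}\,w.\qquad∎$$

### A.4 Proof of Theorem 2

Write $\Delta=\Delta_n(\sigma)$.

**Properties of $D$.** Mills' inequalities give, for $y\ge0$,
$$\frac{y}{\sigma^2}\le-\frac{\eta'(y)}{\eta(y)}\asymp\frac{y+\sigma}{\sigma^2},\qquad \nu(y):=-(\sqrt\eta)'(y)\asymp\frac1\sigma\Big(1+\frac y\sigma\Big)^{1/2}e^{-y^2/(4\sigma^2)}.\tag{A.11}$$
In particular, $\nu(y')\lesssim\nu(y)$ for $y'\ge y\ge0$. So $D'(u)=\nu(1/2-u)+\nu(1/2+u)\asymp\nu(1/2-u)$, and
$$\frac{\sqrt{\eta(1/2)}}{\sigma^2}\lesssim\frac{D(u)}u\lesssim\frac{D(u')}{u'}\qquad(0<u\le u'\le1/2).\tag{A.12}$$
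The first inequality can be reversed when $u\lesssim\sigma^2$.

If $n\eta(1/2)\ge1$, then (A.12) gives $\Delta\lesssim\sigma^2$, and hence $\Delta\asymp\sigma^2(n\eta(1/2))^{-1/2}$. Since $\eta(1/2)\asymp\sigma e^{-1/(8\sigma^2)}$, this is the second line of (3.2). The first line follows from $D(u)^2\le\exp\{-(1/2-u)^2/(2\sigma^2)\}$.

**Upper bound: the threshold.** By (2.1) and the area condition, $\phi$ takes a value above $2w_0$ and a value below $-2w_0$. So some tile $S_1$ lies in $\{\phi\ge w\}$, and some tile $S_0$ lies in $\{\phi\le-w\}$. Except with probability $Ce^{-cn}$, every tile contains at least $cn$ pixels.

Let $0<u\le1/2$. If $\hat\xi>1/2+u$, then some tile $S$ satisfies
$$\widehat F_S(1/2+u)<1-\widehat F_{S_0}(1/2+u).$$
If $\hat\xi<1/2-u$, then some tile $S$ satisfies
$$1-\widehat F_S(1/2-u)\le\widehat F_{S_1}(1/2-u).$$
Given the tile counts, each side is a binomial proportion. By Assumption 3, each left side has mean at least $\eta(1/2-u)$. Each right side has mean $\eta(1/2+u)$. In either case, the square root of one proportion differs from the square root of its mean by at least $D(u)/2$.

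A proportion $\hat q$ based on $n'$ trials with mean $q$ satisfies $P(|\sqrt{\hat q}-\sqrt q|\ge x)\le2e^{-n'x^2}$ (Okamoto, 1959). Since $D\le1$, a union bound gives
$$P(|\hat\xi-1/2|>u)\le Ce^{-cnD(u)^2}.\tag{A.13}$$

For $u\ge\Delta$, (A.12) gives $nD(u)^2\gtrsim(u/\Delta)^2$. Integrating (A.13), we obtain
$$E\min\{|\hat\xi-1/2|,1/2\}\lesssim\Delta.\tag{A.14}$$
Also $D(1/2-\sigma/4)\ge\sqrt{\Phi(-1/4)}-\sqrt{\Phi(-3/4)}>0$. Thus $\hat\xi\in[\sigma/4,1-\sigma/4]$ except with probability $Ce^{-cn}$.

**Upper bound: the region.** Work on this last event and on $\Omega_n$. By Assumption 3, the function $m(x)=1/2-F_x(\hat\xi)$ has the sign of $f-\hat\xi$, and $|m|\asymp\min\{1,|f-\hat\xi|/\sigma\}$. Put $v=\rho_n+2Lw|\hat\xi-1/2|$. We have three bounds.

- Outside the halo, $\operatorname{sign}(\phi)(f-\hat\xi)\ge\sigma/4$.
- In the halo, where $|\phi|>v$, we have $\operatorname{sign}(\phi)(f-\hat\xi)\ge|\phi|/(2Lw)$.
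- Wherever $|\phi|\le v$, we have $|f-\hat\xi|\lesssim v/w$.

Lemma 2 therefore applies with $z=0$ and $\zeta=w\sigma$.

Since $\rho_n\le2n^{-\beta/(3\beta+1)}$, we have $\log n\lesssim\rho_n^{-1/\beta}$. The finite sieve thus has $\epsilon\lesssim\rho_n^{-1/\beta}/n$. The definition of $\rho_n$ gives $\epsilon\lesssim\rho_n$ and $w^2\sigma^2\epsilon\lesssim\rho_n^3$. Hence
$$\lambda(\widehat\Gamma\triangle\Gamma_\star)\lesssim\rho_n+w|\hat\xi-1/2|.$$
Take expectations using (A.14). The excluded events contribute $O(1/n)$.

**Lower bounds: preliminaries.** Let $H^2$ denote squared Hellinger distance. If $H^2(P,P')\le C/n$, then $1-\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\ge c$ for large $n$. We use this with Le Cam's and Assouad's lemmas (Tsybakov, 2009, Chapter 2). Write $[y]_0^1$ for truncation to $[0,1]$, and put $\phi^{(0)}(x)=x_2-1/2$.

**Lower bound: the term $w\Delta$.** In the first model, take $\phi=\phi^{(0)}$, $f_0=[1/2+\phi^{(0)}/w]_0^1$ and $Y=f_0(X)+\sigma Z$.

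For the second model, put
$$u=\Delta/4,\qquad d=\max\{\Delta/2,\sigma^2/4\},\qquad I=[1/2-d,1/2+d].$$
Then $u\le d/2\le1/8$. Let $T$ be the continuous function that is the identity outside $I$, satisfies $T(1/2)=1/2+u$, and is linear on each half of $I$. Its slopes lie in $[1-u/d,1+u/d]\subset[1/2,3/2]$, and $0\le T(y)-y\le u$.

Take $\psi=T$, $f_1=T^{-1}(f_0)$ and $\phi^{(1)}=\phi^{(0)}-uw$. Define the noise by
$$f_1+\sigma\varepsilon=\begin{cases}\max\{T^{-1}(f_0+\sigma Z),\ \sigma Z\},&f_0<1,\\ 1+\sigma Z,&f_0=1.\end{cases}$$

We check that this model belongs to $\mathcal M(w,\sigma)$.

- On $\{|\phi^{(1)}|<w\}$, the difference $f_0-1/2-u$ lies between $3\phi^{(1)}/(8w)$ and $\phi^{(1)}/w$. The slopes of $T^{-1}$ lie in $[2/3,2]$. So $f_1-1/2$ lies between $\phi^{(1)}/(4w)$ and $2\phi^{(1)}/w$.
- Outside this halo, $f_1=f_0\in\{0,1\}$ and $\varepsilon=Z$.
- At every location, $\varepsilon$ is an increasing function of $Z$ that vanishes at $0$ and has slopes in $[2/3,2]$.
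- We have $\sigma Z\le f_1+\sigma\varepsilon\le1+\sigma Z$, which gives $F_{\rm in}\le F_x\le F_{\rm out}$.

Next we compare the observations. Put $W=f_0(x)+\sigma Z$. At location $x$, the first model observes $W$ and the second observes $T_x(W)$, where
$$T_x(y)=\max\{y,\,T(y-f_0(x))\}\ \text{ if }f_0(x)<1,\qquad T_x=T\ \text{ if }f_0(x)=1.$$
Each $T_x$ is the identity outside $I$, moves points by at most $u$, and has slopes in $[1-u/d,1+u/d]$. If $u\le f_0(x)<1$, then $T_x$ is the identity everywhere. At all other locations,
$$P(W\in I)\le\eta(1/2-u-d).$$

*Case $\Delta\ge\sigma^2/2$.* Here $u+d\le\Delta$. By (A.11),
$$\eta(1/2+\Delta)\le e^{-\Delta/\sigma^2}\eta(1/2-\Delta)\le e^{-1/2}\eta(1/2-\Delta).$$
The two conditional laws agree outside $I$, so
$$H^2\le2\eta(1/2-\Delta)\lesssim D(\Delta)^2=1/n.$$

*Case $\Delta<\sigma^2/2$.* Here $d=\sigma^2/4$, and (A.11) gives $\eta(1/2-u-d)\lesssim\eta(1/2)$. On $I$, the log density of $W$ has slope $O(\sigma^{-2})$, and $T_x'=1+O(u/\sigma^2)$. By the change of variables formula, the ratio of the two conditional densities on $I$ is $1+O(u/\sigma^2)$. By (A.12),
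$$H^2\lesssim\eta(1/2)\,\Delta^2/\sigma^4\lesssim D(\Delta)^2=1/n.$$

The two object regions differ by area $uw=w\Delta/4$. Le Cam's lemma gives a lower bound of order $w\Delta$.

**Lower bound: the term $\rho_n$.** Use Gaussian noise and the identity response. Let $B$ be a nonzero smooth function supported in $(0,1)$, with values in $[0,1]$. For an integer $q\ge1$ and $\omega\in\{0,1\}^q$, put
$$\delta=c\,q^{-\beta},\qquad h_\omega(x_1)=\delta\sum_{j=1}^q\omega_jB(qx_1-j+1),\qquad\phi_\omega=\phi^{(0)}-h_\omega.$$
Assumption 1 holds when $c$ is small.

For fixed $x_1$, let $\tilde\phi_\omega$ equal $\phi^{(0)}$ where $|\phi^{(0)}|\ge2\delta$, vanish where $\phi_\omega=0$, and be linear in $x_2$ on the two remaining intervals. Then $\tilde\phi_\omega$ lies between $\frac23\phi_\omega$ and $2\phi_\omega$. So $f_\omega=[1/2+\tilde\phi_\omega/w]_0^1$ satisfies Assumption 2.

Flipping one bit changes $f_\omega$ by at most $\delta/w$, on a set of area at most $4\delta/q$. Neighboring models therefore satisfy
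$$H^2\lesssim\delta^{1+1/\beta}\min\{1,\delta^2/(w\sigma)^2\}.$$
This is $O(1/n)$ for $q=\lceil\rho_n^{-1/\beta}\rceil$. The bits control disjoint parts of the object, each of area $\asymp\delta/q$. Assouad's lemma gives a lower bound of order $\delta\asymp\rho_n$. ∎

### A.5 Proof of Proposition 2

On the band $|\phi^{(0)}|\le w/2$, put
$$f_0=1/2+\phi^{(0)}/(4w),\qquad f_1=f_0-1/16.$$
Elsewhere, let both equal $\mathbb 1(\phi^{(0)}>0)$. They satisfy Assumption 2 with $\phi=\phi^{(0)}$ and $\phi=\phi^{(0)}-w/4$, respectively.

Give the first model the identity response. Give the second an increasing response $T$ that is the identity outside $(1/8,7/8)$ and equals $y+1/16$ on $[3/16,11/16]$. Then
$$T(f_1+\sigma Z)=f_0+\sigma Z\qquad\text{whenever }|\sigma Z|\le1/8.$$
The two samples can thus be coupled to agree except with probability $ne^{-1/(128\sigma^2)}\le1/n\le1/2$. The object regions differ by area $w/4$, so the two risks sum to at least $w/8$. ∎

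## References

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Davenport, M., Plan, Y., van den Berg, E. and Wootters, M. (2014). 1-bit matrix completion. *Inf. Inference* 3.

Fang, Y., Ohn, I., Gupta, V. and Lin, L. (2024). Intrinsic and extrinsic deep learning on manifolds. *Electron. J. Stat.* 18.

Goldenshluger, A. and Zeevi, A. (2006). Recovering convex boundaries from blurred and noisy observations. *Ann. Statist.* 34.

Greenwood, P., Ward, L. and Wefelmeyer, W. (1999). Statistical analysis of stochastic resonance in a simple setting. *Phys. Rev. E* 60.

Horowitz, J. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* 64.

Kim, K. and Ohn, I. (2026). Rate-optimal neural boundary detection from unlabeled noisy images. arXiv:2606.00715.

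Kim, Y., Ohn, I. and Kim, D. (2021). Fast convergence rates of deep neural networks for classification. *Neural Networks* 138.

Kittler, J. and Illingworth, J. (1985). On threshold selection using clustering criteria. *IEEE Trans. Syst. Man Cybern.* 15.

Kolmogorov, A. and Tikhomirov, V. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

Li, M. and Ghosal, S. (2017). Bayesian detection of image boundaries. *Ann. Statist.* 45.

Mammen, E. and Tsybakov, A. (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.* 23.

Mammen, E. and Tsybakov, A. (1999). Smooth discrimination analysis. *Ann. Statist.* 27.

Matsushita, Y. and Lin, S. (2007). Radiometric calibration from noise distributions. *Proc. CVPR*.

Okamoto, M. (1959). Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.* 10.

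Ridler, T. and Calvard, S. (1978). Picture thresholding using an iterative selection method. *IEEE Trans. Syst. Man Cybern.* 8.

Sarkar, S. and Baichoo, S. (2026). Junction geometry survives an unidentifiable blur. arXiv:2610.23912.

Syring, N. and Martin, R. (2020). Robust and rate-optimal Gibbs posterior inference on the boundary of a noisy image. *Ann. Statist.* 48.

Thurstone, L. (1927). A law of comparative judgment. *Psychol. Rev.* 34.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.
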